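# Exact logarithmic tails of the two-time-scale Bernstein regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slaoui and Helali introduced a recursive regression estimator, built from Bernstein polynomials and two stepsizes, whose normal limit involves only the slow stepsize. We determine how far into the tails this normal behavior extends. We consider bounded responses and power-law degrees and stepsizes, with one extra condition on the exponents at interior points. At every level that dominates the standard deviation and the bias terms and grows at most polynomially, we find the logarithm of the error probability with its exact constant. For a slow stepsize of order $1/n$, which gives the optimal rate, a fixed error has probability $\exp(-(C+o(1))(\log n)^\kappa)$. For the non-recursive estimator, the exponent is at least a power of $n$. We also prove that, with such a slow stepsize, no choice of the fast stepsize restores a power of $n$. Shifting one index in the recursion does restore it for bounded responses, provided that the slow stepsize is not too small.

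**Keywords:** Two-time-scale stochastic approximation, Bernstein polynomials, regression estimation, large and moderate deviations, lower bounds

**MSC 2010:** 62G08, 62L20, 60F10

## 1 Introduction

A recursive estimator is usually compared with its non-recursive counterpart through its bias, its variance and its limit law. These criteria do not show how fast the probability of a serious error decreases. That question belongs to the theory of large and moderate deviations.

For kernel regression, Mokkadem, Pelletier and Thiam [13] proved that the Nadaraya–Watson estimator and its semi-recursive version have large deviations at the same speed $nh_n$, where $h_n$ is the bandwidth. They also proved that both have Gaussian moderate deviations. The averaged Révész estimator was considered in [17].

Two-time-scale algorithms [3] are known for their decoupling property: the fluctuations of the slow iterate are governed by the slow stepsize alone. This has been proved in distribution [10, 11], in mean square [9], and with high probability for projected linear recursions [6]. Limits of mean-square decoupling are given in [9, 15], and concentration bounds for projected recursions in [16]. On a single time scale, multiplicative noise can produce heavy tails [1, 5].

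Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed. Suppose that $X$ has a density $f$ on $[0,1]$, and put $r(y)=\mathbb E(Y\mid X=y)$. Fix $x\in[0,1]$ and a sequence $(m_n)$ of positive integers. With $b_i(m,x)=\binom mi x^i(1-x)^{m-i}$, set
$$
K_m(y)=m\sum_{i=0}^{m-1}\mathbb 1_{\{i/m<y\le (i+1)/m\}}\,b_i(m-1,x),\qquad Z_n=K_{m_n}(X_n).
$$
Slaoui and Helali [18] estimate $f(x)$ and $r(x)$ by
$$
f_n=(1-\gamma_n)f_{n-1}+\gamma_nZ_n,\qquad
r_n=(1-\beta_n)r_{n-1}+\beta_n\frac{Y_nZ_n}{f_{n-1}},\tag{1.1}
$$
where $\beta_n/\gamma_n\to0$. They obtain a normal limit. For $\beta_n$ of order $1/n$, they obtain the squared-error rates $n^{-4/5}$ in the interior and $n^{-2/3}$ at the edges. Their benchmark is the estimator of Tenbusch [20],
$$
\widehat r_n=\sum_{i=1}^nY_iK_{m_n}(X_i)\Big/\sum_{i=1}^nK_{m_n}(X_i),\tag{1.2}
$$
with the convention $0/0=0$.

Our purpose is to find how far the normal limit of (1.1) can be strengthened. We know of no earlier large or moderate deviation result for this estimator. Under the assumptions of Section 2, we show that the tail exponent is the smallest of three explicit costs. The first is the Gaussian cost. The other two are the costs of a gap in the design near $x$, placed at the beginning or at the end of the sample. During a gap, the fast iterate $f_k$ collapses, so the next observation near $x$ receives a very large weight. When $\beta_n$ has order $1/n$, an initial gap of polylogarithmic length still ruins the estimate at time $n$.

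The competition between a Gaussian cost and one large term is familiar from sums with stretched exponential tails [14]. Here the responses are bounded, and the large term is created by the coupling of the two time scales.

Section 2 lists the assumptions and Section 3 states the results. Section 4 evaluates them in examples, Section 5 contains some remarks, and Section 6 gives the proofs.

## 2 Assumptions and notations

We use the following class of sequences, due to [8].

**Definition 1.** A positive sequence $(a_n)$ belongs to $\mathcal{GS}(\rho)$ if $n(1-a_{n-1}/a_n)\to\rho$.

Write $F=f(x)$ and $\varsigma^2=\operatorname{Var}(Y\mid X=x)$. The quantities below depend on the position of $x$, and $a$ is the exponent in (A3).

| | $v_n$ | $\nu$ | $d$ | $A$ | $\psi$ |
|---|---|---|---|---|---|
| $x\in\{0,1\}$ | $m_n$ | $a$ | $0$ | $F$ | $1$ |
| $x\in(0,1)$ | $m_n^{1/2}$ | $a/2$ | $1/2$ | $2F\sqrt{2x(1-x)}$ | $(4\pi x(1-x))^{-1/2}$ |

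**(A1)** The functions $f$ and $r$ are twice continuously differentiable on $[0,1]$, and $F>0$. The function $y\mapsto\operatorname{Var}(Y\mid X=y)$ is continuous at $x$, and $\varsigma>0$. Moreover, $|Y|\le M$.

**(A2)** The values $f_0>0$ and $r_0$ are deterministic. The stepsizes are deterministic, lie in $(0,1)$, and satisfy $\gamma_n\to0$ and $\beta_n/\gamma_n\to0$.

**(A3)** There are positive constants $m_*,\gamma_*,\beta_*$ such that:

- (i) $m_n\sim m_*n^a$, with $0<a<1$.
- (ii) $(\gamma_n)\in\mathcal{GS}(-\alpha)$, $(\beta_n)\in\mathcal{GS}(-\beta)$, $\gamma_n\sim\gamma_*n^{-\alpha}$ and $\beta_n\sim\beta_*n^{-\beta}$, with $\nu<\alpha<\beta\le1$.
- (iii) If $\beta=1$, then $\beta_*>(1-\nu)/2$.
- (iv) If $x\in(0,1)$, then $\alpha>1-a$.

**Discussion of the assumptions.**

1. Assumption (A2) makes every $f_n$ positive. The lower bounds therefore come neither from a division by zero nor from heavy-tailed responses.
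2. Condition (A3)(iii) is the usual condition for the variance to have order $\beta_nv_n$.
3. For the optimal interior choice $a=2/5$, $\beta=1$, condition (A3)(iv) reads $\alpha>3/5$. This is exactly the condition that $\gamma_nv_n$, the order of the variance of $f_n$, be negligible compared with $n^{-2/5}$.

Put $\Pi_n=\prod_{j\le n}(1-\beta_j)$. Under (A3), let $v_*=\lim n^{-\nu}v_n$, $\xi=\lim(n\beta_n)^{-1}$, and
$$
\sigma_n^2=\frac{\varsigma^2\psi\,\beta_nv_n}{F(2-(\beta-\nu)\xi)},\qquad \lambda_n=\frac1{\gamma_nv_n},
$$
$$
\theta=\frac{\alpha-\nu}{1-\alpha},\qquad
\kappa=\theta+d+1=\frac{1-\nu}{1-\alpha}+d,\qquad
c_*=\frac1{\gamma_*v_*}\Big(\frac{1-\alpha}{\gamma_*}\Big)^{\theta}.
$$
A positive sequence $(t_n)$ is called *admissible* if it is bounded by a power of $n$ and
$$
t_n\big/\big(\sigma_n+m_n^{-1}+\lambda_n^{-1}\big)\to\infty .
$$
In particular, every positive constant sequence is admissible.

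## 3 Main results

Define the Gaussian cost, the cost of an early gap and the cost of a late gap by
$$
I_n^G=\frac{t_n^2}{2\sigma_n^2},\qquad
I_n^E=\frac{Ac_*}{\kappa}\Big(\log\frac{t_n}{\Pi_n}\Big)^{\kappa},\qquad
I_n^L=\frac{A\lambda_n}{1+d}\Big(\log\frac{t_n}{\beta_nv_n}\Big)^{1+d}.
$$

**Theorem 1 (Tails of $r_n$).** *Assume (A1)–(A3). For every admissible sequence $(t_n)$,*
$$
-\log\mathbb P\big(|r_n-r(x)|>t_n\big)\sim\min\{I_n^G,I_n^E,I_n^L\}.
$$

**Corollary 1.** *Assume (A1)–(A3), and fix $\varepsilon>0$.*

*(i) If $\beta=1$, then*
$$
-\log\mathbb P(|r_n-r(x)|>\varepsilon)\sim\frac{Ac_*}{\kappa}(\beta_*\log n)^\kappa .
$$

*(ii) If $\beta=1$ and $(z_n\sigma_n)$ is admissible, then $-\log\mathbb P(|r_n-r(x)|>z_n\sigma_n)\sim z_n^2/2$ if and only if*
$$
\limsup_{n\to\infty}\frac{z_n^2}{(\log n)^\kappa}\le\frac{2Ac_*}{\kappa}\Big(\beta_*-\frac{1-\nu}2\Big)^\kappa .
$$

*(iii) If $\beta<1$, then $-\log\mathbb P(|r_n-r(x)|>\varepsilon)=n^{\rho+o(1)}$, where*
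$$
\rho=\min\{(1-\beta)\kappa,\ \alpha-\nu\}<\beta-\nu .
$$

The constant in (i) does not depend on $\varepsilon$, on the noise level or on the initial values. For comparison, under (A1) and (A3)(i) there is $c>0$ such that, for large $n$,
$$
\mathbb P(|\widehat r_n-r(x)|>\varepsilon)\le2\exp(-cn^{1-\nu}).\tag{3.1}
$$
Indeed, on this event one of the two sums $\sum_iK_{m_n}(X_i)[\pm(Y_i-r(x))-\varepsilon]$ is nonnegative. By Lemma 1 below, the summands have mean $-\varepsilon F+o(1)$, and their size and variance are $O(v_n)$. Bernstein's inequality gives (3.1).

The next theorem shows that the loss cannot be removed by tuning the fast stepsize. It needs neither (A3) nor any regular variation.

**Theorem 2 (Lower bound for arbitrary fast stepsizes).** *Assume (A1) and (A2). Suppose that, for some $c_1,q>0$ and all large $n$,*
$$
n^{c_1}\le m_n\le n,\qquad c_1\le n\beta_n\le(\log n)^q .
$$
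*Then, for all $\varepsilon,\delta>0$, the inequality*
$$
\mathbb P(|r_n-r(x)|>\varepsilon)\ge\exp(-n^\delta)
$$
*holds for infinitely many $n$. If $(n\beta_n)$ is bounded, it holds for all large $n$.*

Now keep the same stepsizes, but divide by the updated density estimate:
$$
\widetilde r_n=(1-\beta_n)\widetilde r_{n-1}+\beta_n\frac{Y_nZ_n}{f_n},\qquad \widetilde r_0=r_0.\tag{3.2}
$$

**Theorem 3 (Tails of $\widetilde r_n$).** *Assume (A1)–(A3). If $\beta=1$, assume also that $\beta_*>1-\nu$.*

*(i) There are $c,C>0$ such that, for large $n$ and $C(m_n^{-1}+\lambda_n^{-1})\le t\le1$,*
$$
\mathbb P(|\widetilde r_n-r(x)|>t)\le C\exp(-ct^2n^{\beta-\nu}).
$$

*(ii) For every admissible sequence $t_n\to0$, we have $-\log\mathbb P(|\widetilde r_n-r(x)|>t_n)\sim I_n^G$.*

For $\beta=1$, the estimator (3.2) thus attains the speed in (3.1). The boundedness of $Y$ cannot simply be dropped from this statement.

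**Proposition 1 (Gaussian errors).** *Assume (A2) and (A3), and let $f$ and $r$ be as in (A1). Suppose that $Y-r(X)$ is $\mathcal N(0,\varsigma^2)$, with $\varsigma>0$, and independent of $X$. For every $\varepsilon>0$,*
$$
-\log\mathbb P(|\widetilde r_n-r(x)|>\varepsilon)
=O\Big(\big(n^{\alpha-\nu}+n^{\beta-(\alpha+\nu)/2}\big)(\log n)^{3/2}\Big)=o(n^{\beta-\nu}).
$$

## 4 Examples

Let $X$ be uniform and let (A1) hold. Take $m_n=\lceil n^a\rceil$, $\gamma_n=(n+1)^{-\alpha}$ and $\beta_n=\beta_*(n+1)^{-\beta}$. The table gives an asymptotic equivalent of $-\log\mathbb P(|r_n-r(x)|>\varepsilon)$, together with the order that Theorem 3 guarantees for $\widetilde r_n$.

| $x$ | $a$ | $(\alpha,\beta,\beta_*)$ | Cheapest gap | Estimator (1.1) | Estimator (3.2) |
|---|---|---|---|---|---|
| $0$ | $1/3$ | $(3/4,1,1)$ | early | $\frac32\big(\frac14\log n\big)^{8/3}$ | $n^{2/3}$ |
| $1/2$ | $2/5$ | $(3/4,1,1)$ | early | $\frac{10\sqrt2}{37}\,4^{-11/5}(\log n)^{37/10}$ | $n^{4/5}$ |
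| $0$ | $1/3$ | $(0.98,0.99,0.31)$ | early | $\frac32(0.62)^{100/3}n^{1/3}$ | $n^{197/300}$ |
| $0$ | $1/3$ | $(0.7,0.8,1)$ | late | $\frac7{15}n^{11/30}\log n$ | $n^{7/15}$ |

The first two rows use the optimal orders of $m_n$ and $\beta_n$ from [18]. The third uses the stepsizes of its simulations, shifted by one index. In the first row, the Gaussian logarithmic tail of $r_n$ ends at $\sqrt3\,(\frac16\log n)^{4/3}$ standard deviations, while that of $\widetilde r_n$ extends to $o(n^{1/3})$ standard deviations. These are asymptotic statements, and we make no claim about their accuracy for small samples.

## 5 Concluding remarks

Under (A1)–(A3), the two time scales of (1.1) decouple, on the logarithmic scale, exactly as long as the Gaussian cost is the smallest of the three. Beyond that level the fast stepsize enters the tail exponent. For bounded responses, the modification (3.2) removes this effect under the conditions of Theorem 3, and it requires no truncation level.

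The lower bounds involving gaps use the responses only through inequality (6.5) below. Hence Theorem 2 and the bound (6.12) also hold for Gaussian errors. We have not determined the exact exponent for unbounded responses, for $\alpha=\beta$, or at interior points when $\alpha\le1-a$.

## 6 Auxiliary results and mathematical developments

The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or $u$. Sums without limits run over $1\le k\le n$. Put
$$
s_k=-\sum_{j\le k}\log(1-\gamma_j),\qquad \pi_k=\beta_k\frac{\Pi_n}{\Pi_k},\qquad p_k=\frac{\pi_k}{\gamma_k},\qquad w_k=\frac{\pi_kZ_k}{f_{k-1}}.
$$
Then $\sum\pi_k=1-\Pi_n$, and
$$
f_k=e^{-s_k}\Big(f_0+\sum_{j\le k}\gamma_je^{s_j}Z_j\Big),\qquad r_n=\Pi_nr_0+\sum w_kY_k.\tag{6.1}
$$
We also write
$$
W_k=Z_k(Y_k-r(x)),\qquad S_n=\frac1F\sum\pi_k(W_k-\mathbb EW_k),\qquad H_k(\ell)=\mathbb P(Z_k>v_ke^{-\ell}).
$$

Under (A3), we have $s_k\sim\gamma_*k^{1-\alpha}/(1-\alpha)$ and $\lambda_k\sim c_*s_k^\theta$. At interior points we also have $s_k=o(m_k)$. Set $\tau=\beta-\nu$ if $\beta<1$ or $\beta_*>1-\nu$. Otherwise, fix $\tau\in((1-\nu)/2,\beta_*)$. In all cases
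$$
(\beta-\nu)/2<\tau\le\beta-\nu,\qquad \tau\xi<1.
$$
Finally, let $\omega_n=n^{-\tau}$.

**Lemma 1.** *Assume (A1) and $m_k\to\infty$.*

*(i) We have $0\le Z_k\le Cv_k$. For large $k$, we have $Z_k\ge cv_k$ almost surely on the event $\{|X_k-x|<1/v_k\}$, and this event has probability at least $c/v_k$.*

*(ii) $\mathbb EZ_k=F+O(1/m_k)$, $\mathbb EW_k=O(1/m_k)$ and $\operatorname{Var}W_k\sim F\varsigma^2\psi v_k$.*

*(iii) $H_k(\ell)\sim A\ell^d/v_k$ as $k,\ell\to\infty$, provided that $\ell/m_k\to0$ when $x\in(0,1)$.*

**Lemma 2.** *Assume (A1), (A2) and $m_k\to\infty$. There are $c_0>0$ and $k_0$ such that, for $k_0\le k\le n$ and $t>0$,*
$$
\mathbb P(|r_n-r(x)|>t)\ge\frac{c_0}{v_k}\,\mathbb P\Big(f_{k-1}\le\frac{c_0\pi_kv_k}{t}\Big).
$$

In Lemmas 3–6 we assume (A1)–(A3).

**Lemma 3.** *We have $\operatorname{Var}S_n\sim\sigma_n^2$. For each fixed $\rho\ge0$,*
$$
\Pi_n+p_1+\max_{k\le n}\pi_kv_k\le C\omega_n,\qquad \sum\pi_kk^{-\rho}\le C(n^{-\rho}+\omega_n).\tag{6.2}
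$$
*For $2\le k\le n$,*
$$
|p_k-p_{k-1}|\le C\pi_k\beta_k/\gamma_k.\tag{6.3}
$$
*For $k\ge1$ and $u\ge1$, the $L^u$ norm of $f_k-F$ satisfies*
$$
\|f_k-F\|_u\le C\big(m_k^{-1}+\sqrt{u/\lambda_k}+u/\lambda_k\big).\tag{6.4}
$$
*Finally, $\mathbb P(f_k<F/2)\le e^{-c\lambda_k}$ for large $k$.*

**Lemma 4 (Small values of the fast iterate).** *Let $L\to\infty$.*

*(i) $\sup_k\mathbb P(f_k\le e^{-L})\le\exp\big(-(1-o(1))Ac_*L^\kappa/\kappa\big)$.*

*(ii) If $L/s_k\to0$, then $\mathbb P(f_k\le e^{-L})\le\exp\big(-(1-o(1))A\lambda_kL^{1+d}/(1+d)\big)$.*

For the proofs only, we introduce an estimator with a truncated denominator:
$$
g_k=\max\{f_k,F/2\},\qquad r_n^*=\Pi_nr_0+\sum\pi_k\frac{Y_kZ_k}{g_{k-1}}.
$$
Set
$$
\Theta_k=\frac{(f_k-F)^2}{\sqrt{1+(f_k-F)^2}},\qquad \mathcal E_n=\sum\pi_k\Theta_{k-1},\qquad U_n=\sum\pi_k\gamma_k(Z_k^2+f_{k-1}^2),
$$
$$
\Delta_n(u)=m_n^{-1}+\lambda_n^{-1}+\omega_nu+\sigma_n\sqrt{u\beta_n/\gamma_n}.
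$$

**Lemma 5 (Linearization).** *For all $n\ge1$ and $u\ge1$,*
$$
\mathbb P\big(\mathcal E_n+U_n+|r_n^*-r(x)-S_n|>C\Delta_n(u)\big)\le7e^{-u}.
$$

For an admissible sequence $(t_n)$, put
$$
I_n=\min\{I_n^E,I_n^L\},\qquad J_n=\min\{I_n^G,I_n\},\qquad \mathcal B_n=\sum w_k\mathbb 1_{\{f_{k-1}<F/2\}}.
$$
Note that $|r_n-r_n^*|\le M\mathcal B_n$.

**Lemma 6.** *We have $J_n\to\infty$ and $\omega_nJ_n\log n=o(t_n)$. For every $\varepsilon>0$,*
$$
\mathbb P(\mathcal B_n>\varepsilon t_n)\le e^{-(1-o(1))I_n}+e^{-2J_n}.
$$

### 6.1 Proof of Lemma 1

At an edge, $K_m$ is $m$ times the indicator of the cell adjacent to $x$. Statements (i) and (iii) are then immediate.

Let $x\in(0,1)$ and $y_i=i/(m-1)$. Stirling's formula gives, uniformly for $y_i$ in a small neighborhood of $x$,
$$
\log\big(\sqrt m\,b_i(m-1,x)\big)=-(m-1)\Big[y_i\log\frac{y_i}x+(1-y_i)\log\frac{1-y_i}{1-x}\Big]+O(1).
$$
The bracket is nonnegative, and it is equivalent to $(y_i-x)^2/(2x(1-x))$ as $y_i\to x$. Outside the neighborhood, Hoeffding's inequality gives $b_i(m-1,x)\le e^{-cm}$. This proves (i). It also shows that, for $1\ll\ell\ll m$, the set $\{K_m>\sqrt m\,e^{-\ell}\}$ lies between two intervals centered at $x$ with half-lengths $(1\pm o(1))\sqrt{2x(1-x)\ell/m}$. This proves (iii).

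For every $x$, the function $K_m$ is a probability density. The binomial moments show that $\int(y-x)K_m(y)\,dy$ and $\int(y-x)^2K_m(y)\,dy$ are $O(1/m)$. Taylor's formula then gives the two means in (ii).

Finally, $\int K_{m_k}^2=m_k\sum_ib_i(m_k-1,x)^2\sim\psi v_k$; see [2] or [18, Lemma 4]. The density $K_m^2/\int K_m^2$ is at most $CK_m$, so it concentrates at $x$. This gives the variance. ∎

### 6.2 Proof of Lemma 2

For $y$ near $x$ and $z\in[-M,M]$,
$$
\varsigma^2/2\le\mathbb E[(Y-z)^2\mid X=y]\le\varsigma^2/4+4M^2\,\mathbb P(|Y-z|>\varsigma/2\mid X=y).
$$
Projecting $z$ onto $[-M,M]$ does not increase $|Y-z|$. Therefore, for $y$ near $x$,
$$
\inf_{z\in\mathbb R}\mathbb P(|Y-z|>\varsigma/2\mid X=y)\ge c.\tag{6.5}
$$
The events $\{|X_k-x|<1/v_k\}$ and $\{f_{k-1}\le c_0\pi_kv_k/t\}$ are independent. If $c_0$ is small, Lemma 1(i) gives $w_k\ge2t/\varsigma$ on their intersection. Condition on all the $X_j$ and on the $Y_j$ with $j\ne k$. By (6.1), $r_n$ is then a constant plus $w_kY_k$, and (6.5) completes the proof. ∎

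### 6.3 Proof of Lemma 3

We use the following form of a lemma from [12]. If $l>0$ and $l>\rho\xi$, then
$$
\sum(\Pi_n/\Pi_k)^l\beta_kk^{-\rho}\sim\frac{n^{-\rho}}{l-\rho\xi},\tag{6.6}
$$
and $k^{-\rho}$ may be replaced by an equivalent sequence. To see this, note that $a_k=k^{-\rho}\Pi_k^{-l}$ tends to infinity and satisfies $a_k-a_{k-1}\sim(l-\rho\xi)\beta_ka_k$. The same statement holds for the stepsizes $(\gamma_n)$, with $\xi$ replaced by $0$.

Taking $l=2$ and $\rho=\beta-\nu$ gives the variance of $S_n$. Taking $l=1$ and the exponent $\min\{\rho,\tau\}$ gives the second part of (6.2). Since $\tau\xi<1$, the sequence $k^\tau\Pi_k$ is eventually decreasing. Thus $\Pi_n/\Pi_k\le C(k/n)^\tau$, which gives the first part.

Inequality (6.3) follows from
$$
\frac{p_{k-1}}{p_k}=(1-\beta_k)\frac{\beta_{k-1}}{\beta_k}\frac{\gamma_k}{\gamma_{k-1}}=1+O(\beta_k).
$$

The same arguments applied to $(\gamma_n)$ give $\mathbb Ef_k=F+O(1/m_k)$ and $\operatorname{Var}f_k\le C/\lambda_k$. They also show that each independent summand $\gamma_je^{s_j-s_k}Z_j$ of $f_k$ is at most $C/\lambda_k$. Bernstein's inequality and its moment form [4, Chapter 2] give the last two assertions. ∎

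### 6.4 Proof of Lemma 4

Fix $\delta\in(0,1/2)$ and put $L_1=(1-\delta)L$. Since $f_k\ge f_0e^{-s_k}$, for large $L$ the probability vanishes unless $s_k\ge L_1$. We assume this inequality and set
$$
\ell_j=s_j-s_k+L_1,\qquad\mathcal J=\{j\le k:\ell_j\ge\delta L\}.
$$
For $j\in\mathcal J$ we have $\delta L\le\ell_j\le s_j$. Hence Lemma 1(iii) applies uniformly and gives
$$
H_j(\ell_j)\sim A\gamma_j\lambda_j\ell_j^d\sim Ac_*(s_j-s_{j-1})s_j^\theta\ell_j^d.
$$
Let $N$ count the indices $j\in\mathcal J$ with $Z_j>v_je^{-\ell_j}$. The increments of $(s_j)$ are bounded, so a comparison with an integral yields, uniformly in $k$,
$$
\mathbb EN\sim Ac_*\int_{\delta L}^{L_1}(s_k-L_1+y)^\theta y^d\,dy.\tag{6.7}
$$
On the range of integration, $s_k-L_1+y\ge\delta s_k$. In particular, $\mathbb EN\ge c\lambda_k$.

Each counted index contributes at least $e^{-L_1}/\lambda_j\ge ce^{-L_1}/\lambda_k$ to $f_k$. Thus $f_k\le e^{-L}$ forces $N\le C\lambda_ke^{-\delta L}$. Since $N$ is a sum of independent indicators, Markov's inequality for $e^{-LN}$ gives
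$$
\mathbb P(f_k\le e^{-L})\le\exp\big(C\lambda_kLe^{-\delta L}-(1-e^{-L})\mathbb EN\big)=e^{-(1-o(1))\mathbb EN}.
$$
For (i), use $s_k-L_1\ge0$ in (6.7). For (ii), use $c_*(s_k-L_1+y)^\theta\sim\lambda_k$. In both cases, let $\delta\downarrow0$. ∎

### 6.5 Proof of Lemma 5

Write $\Delta=\Delta_n(u)$. We begin with two tools.

The first is a standard martingale bound, in the manner of [7]. Let $\zeta_k$ be a centered function of $(X_k,Y_k)$ with $|\zeta_k|\le Cv_k$ and $\mathbb E\zeta_k^2\le Cv_k$. Let $h_k$ be predictable, with $|h_k|\le C$. Then, with probability at least $1-2e^{-u}$,
$$
\Big|\sum\pi_kh_k\zeta_k\Big|\le\frac14\sum\pi_kh_k^2+C\omega_nu.\tag{6.8}
$$
Indeed, take $\vartheta=c/\omega_n$ with $c$ small. By (6.2) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of $\exp(\pm\vartheta\pi_kh_k\zeta_k)$ given the past is at most $\exp(\vartheta\pi_kh_k^2/4)$. Markov's inequality for the two resulting supermartingales gives (6.8).

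The second tool concerns a deterministic sequence $\epsilon_k\to0$. For such a sequence,
$$
\sum\pi_k\epsilon_k\Theta_{k-1}\le\mathcal E_n/4+C\omega_n.\tag{6.9}
$$
This holds because only finitely many $k$ have $\epsilon_k>1/4$, and for these $\Theta_{k-1}$ is bounded and $\pi_k\le C\omega_n$.

*Step 1: the term $U_n$.* Apply (6.8) with $h_k=1/\lambda_k$ and $\zeta_k=(Z_k^2-\mathbb EZ_k^2)/v_k$. Together with (6.2), this gives $\sum\pi_k\gamma_kZ_k^2\le C\Delta$. Next, $f_{k-1}\le Cv_k$ and $f_{k-1}\le C(1+\Theta_{k-1})$, so
$$
\gamma_kf_{k-1}^2\le C\lambda_k^{-1}(1+\Theta_{k-1}).
$$
By (6.9), we obtain $U_n\le\mathcal E_n/4+C\Delta$.

*Step 2: the term $\mathcal E_n$.* Let $V(y)=\sqrt{1+(y-F)^2}-1$. Then $|V'|\le1$ and $0\le V''\le1$. Moreover, $\Theta_k=(f_k-F)V'(f_k)$, and both $V(f_k)$ and $V'(f_k)^2$ are at most $\Theta_k$. Taylor's formula gives
$$
\gamma_k\Theta_{k-1}\le V(f_{k-1})-V(f_k)+\gamma_kV'(f_{k-1})(Z_k-F)+\gamma_k^2(Z_k^2+f_{k-1}^2).
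$$
Multiplying by $p_k$ and summing, we find
$$
\mathcal E_n\le\sum p_k\big(V(f_{k-1})-V(f_k)\big)+\sum\pi_kV'(f_{k-1})(Z_k-F)+U_n.
$$
Summation by parts, (6.3) and (6.9) bound the first sum by $\mathcal E_n/4+C\omega_n$. For the second sum, use Lemma 1(ii) and apply (6.8) with $h_k=V'(f_{k-1})$ and $\zeta_k=Z_k-\mathbb EZ_k$. This bounds it by $\mathcal E_n/4+C\Delta$. With Step 1, we obtain $\mathcal E_n+U_n\le C\Delta$.

*Step 3: the estimator.* We have
$$
\begin{aligned}
r_n^*-r(x)-S_n={}&\Pi_n(r_0-r(x))+\sum\pi_k\frac{\mathbb EW_k}{g_{k-1}}\\
&+\sum\pi_k\Big(\frac1{g_{k-1}}-\frac1F\Big)(W_k-\mathbb EW_k)+r(x)\sum\pi_k\Big(\frac{Z_k}{g_{k-1}}-1\Big).
\end{aligned}
$$
The first two terms are $O(\Delta)$. Since $(1/g_{k-1}-1/F)^2\le C\Theta_{k-1}$, inequality (6.8) and Step 2 show that the third is also $O(\Delta)$.

For the last term, we adapt the summation by parts in [18, Section 7.2.1]. Write
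$$
\pi_k\Big(\frac{Z_k}{g_{k-1}}-1\Big)=p_k\frac{f_k-f_{k-1}}{g_{k-1}}+\pi_k\Big(\frac{f_{k-1}}{g_{k-1}}-1\Big).
$$
The last bracket has absolute value at most $\mathbb 1_{\{f_{k-1}<F/2\}}\le C\Theta_{k-1}$. The function $\Psi(y)=\int_F^y dz/\max\{z,F/2\}$ has a Lipschitz derivative and satisfies $|\Psi(y)|\le C|y-F|$. Hence
$$
\Big|\sum\pi_k\Big(\frac{Z_k}{g_{k-1}}-1\Big)\Big|\le\Big|\sum p_k\big(\Psi(f_k)-\Psi(f_{k-1})\big)\Big|+C(U_n+\mathcal E_n).
$$
By summation by parts and (6.3), the first term on the right is at most
$$
C\Big(\omega_n+\frac{\beta_n}{\gamma_n}|f_n-F|+\sum_{k=2}^n\pi_k\frac{\beta_k}{\gamma_k}|f_{k-1}-F|\Big).\tag{6.10}
$$
For $j\in\{k-1,k\}$, inequality (6.4) gives
$$
\frac{\beta_k}{\gamma_k}\|f_j-F\|_u\le C\big(m_k^{-1}+\sigma_k\sqrt{u\beta_k/\gamma_k}+u\beta_kv_k\big).
$$
By Minkowski's inequality and (6.2), the $L^u$ norm of (6.10) is at most $C\Delta$. Thus (6.10) exceeds $eC\Delta$ with probability at most $e^{-u}$. We used (6.8) three times, so the total exceptional probability is at most $7e^{-u}$. ∎

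### 6.6 Proof of Lemma 6

Put $\Lambda_E=\log(t_n/\Pi_n)$ and $\Lambda_L=\log(t_n/(\beta_nv_n))$. Admissibility and (A3) give
$$
\Lambda_L\asymp\log n,\qquad
\Lambda_E\asymp\log n\ \text{ if }\beta=1,\qquad
\Lambda_E\sim\frac{\beta_*n^{1-\beta}}{1-\beta}\ \text{ if }\beta<1.\tag{6.11}
$$
In particular, $J_n\to\infty$.

If $\beta=1$, then $J_n=O((\log n)^\kappa)$ and $\omega_n/\sigma_n=O(n^{-c})$. If $\beta<1$, then $\omega_n\asymp\sigma_n^2$, and
$$
\omega_nJ_n\le\omega_n\sqrt{I_n^GI_n^L}\le Ct_n\sqrt{\beta_n/\gamma_n}\,\log n.
$$
In both cases $\omega_nJ_n\log n=o(t_n)$. For the probability bound, fix a small $\delta>0$.

#### 6.6.1 The case $\beta=1$

Here $I_n=I_n^E\asymp(\log n)^\kappa$ for large $n$, and $\kappa>1$. Choose $q$ with $q(\alpha-\nu)>\kappa$, and put $k_n=(\log n)^q$. By Lemma 3, the probability that $f_{k-1}<F/2$ for some $k\in(k_n,n]$ is $o(e^{-I_n})$.

By Lemma 4(i), we have $f_{k-1}>e^{-(1-\delta)\Lambda_E}$ for all $k\le k_n$, except with probability at most $\exp(-((1-\delta)^\kappa-o(1))I_n)$. Outside these two exceptional events,
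$$
\mathcal B_n\le(\log n)^C\,\Pi_ne^{(1-\delta)\Lambda_E}=(\log n)^Ct_ne^{-\delta\Lambda_E}=o(t_n).
$$
It remains to let $\delta\downarrow0$.

#### 6.6.2 The case $\beta<1$

Now $I_n\ge n^c$ for large $n$, so a factor $n$ in a union bound is negligible. We split $\mathcal B_n$ into three ranges.

*The range $k\le\delta n$.* Put $\delta'=\delta^{1-\beta}$, which we may assume to be less than $1/2$. By Lemma 4(i), all these $k$ satisfy $f_{k-1}>e^{-(1-2\delta')\Lambda_E}$, except with probability at most $\exp(-((1-2\delta')^\kappa-o(1))I_n^E)$. Since $\log(1/\Pi_k)\le(\delta'+o(1))\Lambda_E$, we then have
$$
w_k\le t_ne^{-(\delta'-o(1))\Lambda_E}.
$$
The sum of these weights is $o(t_n)$.

*The range $\delta n<k\le(1-\delta)n$.* By Lemma 4(ii), all these $k$ satisfy $f_{k-1}>e^{-(\log n)^2}$, except with probability $o(e^{-I_n^L})$. Since $\Pi_n/\Pi_k\le\exp(-cn^{1-\beta})$, the sum of the weights is again $o(t_n)$.

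*The range $k>(1-\delta)n$.* By Lemma 4(ii), all these $k$ satisfy $f_{k-1}>e^{-(1-\delta)\Lambda_L}$, except with probability at most
$$
\exp\big(-((1-\delta)^{\alpha-\nu+1+d}-o(1))I_n^L\big).
$$
Outside this exceptional event, $f_{k-1}\ge n^{-C}$ and $w_k\le Ct_ne^{-\delta\Lambda_L}$ throughout the range.

Divide the range into consecutive blocks of length $h=\lceil2/\gamma_n\rceil$, the last one possibly shorter. Put $y_k=\gamma_kZ_k/f_{k-1}$. Then $w_k=p_ky_k$ and $1+y_k\le f_k/((1-\gamma_k)f_{k-1})$. By telescoping, the sum of $\log(1+y_k)$ over a block is at most $C\log n$. The inequality $y\le(1+y)\log(1+y)$ gives $w_k\le(p_k+w_k)\log(1+y_k)$. Hence the total weight of any block is at most
$$
C\big(\beta_n/\gamma_n+t_ne^{-\delta\Lambda_L}\big)\log n.
$$

Let $N$ be the number of blocks containing an index $k$ with $f_{k-1}<F/2$. To bound $N$, consider
$$
f_{k-1}^\circ=\sum_{j=k-h}^{k-1}\gamma_je^{s_j-s_{k-1}}Z_j\le f_{k-1}.
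$$
Its mean is at least $(1-e^{-2}-o(1))F$, and its variance and its summands are $O(1/\lambda_n)$. Bernstein's inequality gives $\mathbb P(f_{k-1}^\circ<F/2)\le e^{-c\lambda_n}$.

If $N\ge2l-1$, then $l$ of the counted blocks have the same parity. The variables $f^\circ_{k-1}$ taken from different blocks of the same parity depend on disjoint sets of observations. Therefore, for large $n$,
$$
\mathbb P(N\ge2l-1)\le(ne^{-c\lambda_n})^l\le e^{-c\lambda_nl/2}\qquad(l\ge1).
$$
It follows that $\mathbb P(N>CJ_n/\lambda_n)\le e^{-2J_n}$ when $C$ is large enough.

Since $J_n/\lambda_n\le C(\log n)^{3/2}$, outside the exceptional events this range contributes at most
$$
CJ_n\beta_nv_n\log n+C(\log n)^{5/2}t_ne^{-\delta\Lambda_L}=o(t_n)
$$
to $\mathcal B_n$. We add the exceptional probabilities and let $\delta\downarrow0$. ∎

### 6.7 Proof of Theorem 1 and Corollary 1

We first construct the two gaps. Fix $\delta>0$.

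*Step 1: an early gap.* Let $k$ be the smallest integer with $s_{k-1}\ge(1+\delta)\Lambda_E$. By (6.11), $\Lambda_E=o(s_n)$. Hence $k\le n$ for large $n$, and $k\le\Lambda_E^C$. Fix $j_0$ such that $H_j(s_j)\le1/2$ for $j\ge j_0$, and consider the event
$$
\mathcal A=\{Z_j\le v_je^{-s_j}\text{ for all }j_0\le j<k\}.
$$
By Lemma 1(iii), $H_j(s_j)\to0$ and
$$
-\log\mathbb P(\mathcal A)\sim Ac_*\sum_{j<k}\gamma_js_j^{\theta+d}\sim(1+\delta)^\kappa I_n^E.
$$
On $\mathcal A$, formula (6.1) gives, for large $n$,
$$
f_{k-1}\le Cke^{-(1+\delta)\Lambda_E}\le c_0\beta_ke^{-\Lambda_E}\le c_0\pi_kv_k/t_n.
$$
Lemma 2 now bounds the error probability from below by $\exp(-((1+\delta)^\kappa+o(1))I_n^E)$.

*Step 2: a late gap.* Let $i$ be the largest integer with $s_{n-1}-s_i\ge(1+\delta)\Lambda_L$. Then $i\sim n$. Put $\ell_j=s_j-s_i+\delta\Lambda_L$, and consider
$$
\mathcal A'=\{Z_j\le v_je^{-\ell_j}\text{ for all }i<j<n\}.
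$$
By Lemma 1(iii),
$$
-\log\mathbb P(\mathcal A')\sim A\lambda_n\sum_{i<j<n}\gamma_j\ell_j^d\le\big((1+2\delta)^{1+d}+o(1)\big)I_n^L.
$$
Splitting according to whether $Z_j$ exceeds $v_je^{-\ell_j}/n$, we find
$$
\mathbb E[e^{\ell_j}Z_j\mid\mathcal A']\le2v_j\big(H_j(\ell_j+\log n)+1/n\big)\le C\log n.
$$
Also, $\mathbb E[f_i\mid\mathcal A']=\mathbb Ef_i\le C$ and $\sum_{i<j<n}\gamma_j\le C\log n$. Since
$$
f_{n-1}\le e^{-(1+\delta)\Lambda_L}\Big(f_i+\sum_{i<j<n}\gamma_je^{\ell_j}Z_j\Big),
$$
we obtain $\mathbb E[f_{n-1}\mid\mathcal A']\le C(\log n)^2e^{-(1+\delta)\Lambda_L}$. By Markov's inequality, $\mathbb P(f_{n-1}\le c_0e^{-\Lambda_L}\mid\mathcal A')\to1$.

Apply Lemma 2 with $k=n$, and let $\delta\downarrow0$ in both steps. This proves
$$
\mathbb P(|r_n-r(x)|>t_n)\ge e^{-(1+o(1))I_n}.\tag{6.12}
$$

*Step 3: the upper bound.* Lemma 6 and the inequality $J_n\le I_n^G$ give $\Delta_n(2J_n)=o(t_n)$. By Lemmas 5 and 6, for every $\varepsilon\in(0,1)$,
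$$
\mathbb P(|r_n-r(x)-S_n|>\varepsilon t_n)\le e^{-(1-o(1))I_n}+8e^{-2J_n}.\tag{6.13}
$$
The summands of $S_n$ are independent, centered and bounded by $C\omega_n$. Bernstein's inequality gives
$$
\mathbb P(|S_n|>t)\le2\exp\Big(-\frac{t^2}{2\operatorname{Var}S_n+C\omega_nt}\Big).\tag{6.14}
$$
Since $\omega_n/t_n=o(1/J_n)$, the right side at $t=(1-\varepsilon)t_n$ is at most $\exp(-((1-\varepsilon)^2-o(1))J_n)$. Combining this with (6.13) and letting $\varepsilon\downarrow0$, we obtain
$$
\mathbb P(|r_n-r(x)|>t_n)\le e^{-(1-o(1))J_n}.
$$

*Step 4: the matching lower bound.* We use Kolmogorov's lower exponential bound [19, Theorem 5.2.2]. For the sums $S_n$, it states that
$$
\frac{t_n}{\sigma_n}\to\infty\ \text{ and }\ \frac{t_n\omega_n}{\sigma_n^2}\to0
\quad\Longrightarrow\quad
\mathbb P(S_n>t_n)\ge\exp\Big(-(1+o(1))\frac{t_n^2}{2\sigma_n^2}\Big).\tag{6.15}
$$
Passing to subsequences, assume that $I_n^G/I_n\to\rho\in[0,\infty]$. If $\rho\ge1$, then $J_n\sim I_n$, and (6.12) suffices.

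If $\rho<1$, then $J_n=I_n^G$ eventually, and $t_n\omega_n/\sigma_n^2=2J_n\omega_n/t_n\to0$. Take $\varepsilon$ so small that $(1+\varepsilon)^2<\min\{2,1/\rho\}$. By (6.15),
$$
\mathbb P(S_n>(1+\varepsilon)t_n)\ge\exp\big(-((1+\varepsilon)^2+o(1))J_n\big).
$$
The right side of (6.13) is negligible compared with this bound. Subtracting it and letting $\varepsilon\downarrow0$ proves Theorem 1.

*The corollary.* If $\beta=1$, then $\log(1/\Pi_n)\sim\beta_*\log n$ and $I_n^E=o(I_n^L)$, which gives (i). Either of the two conditions in (ii) forces $z_n^2=O((\log n)^\kappa)$. In that range, $\Lambda_E\sim(\beta_*-(1-\nu)/2)\log n$, and (ii) follows by comparing $I_n^G$ with $I_n^E$. Part (iii) follows from (6.11). ∎

### 6.8 Proof of Theorem 2

Put $\Gamma(n)=\log(1/\Pi_n)$. For large $n$, we have $c\log n\le\Gamma(n)\le C(\log n)^{q+1}$. Fix an integer $p>\max\{1,1/\delta\}$ and a number $R>p^{q+1}$. There are infinitely many $k$ with
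$$
\Gamma(k^p)\le R\,\Gamma(k).\tag{6.16}
$$
Otherwise, for some $k$ we would have $\Gamma(k^{p^j})\ge R^j\Gamma(k)$ for all $j$, contradicting the upper bound on $\Gamma$. If $(n\beta_n)$ is bounded, then $\Gamma(n)\asymp\log n$, and (6.16) holds for all large $k$ once $R$ is large enough.

Let $k$ be large and satisfy (6.16), and let $(k-1)^p<n\le k^p$. Put $i=\lceil\exp((\log k)^{1/(q+2)})\rceil$, so that $\Gamma(i)=o(\Gamma(k))$. Since $\gamma_j/\beta_j\to\infty$,
$$
(s_{k-1}-s_i)/\Gamma(k)\to\infty.
$$
Choose $\eta>0$ with $\mathbb P(|X-x|>\eta)\ge1/2$. The event that $|X_j-x|>\eta$ for all $i<j<k$ has probability at least $2^{-k}$. On this event, Hoeffding's inequality for the binomial weights gives $Z_j\le e^{-cm_j}$ for these $j$. Therefore
$$
f_{k-1}\le Cke^{-(s_{k-1}-s_i)}+\exp(-ci^{c_1}).
$$
For every fixed $R'$, the right side is eventually smaller than $e^{-R'\Gamma(k)}$. On the other hand,
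$$
\pi_kv_k\ge\beta_k\Pi_n\ge c_1k^{-1}e^{-R\Gamma(k)},\qquad\log k=O(\Gamma(k)).
$$
Thus $f_{k-1}\le c_0\pi_kv_k/\varepsilon$ on the event, for large $k$. Lemma 2 gives
$$
\mathbb P(|r_n-r(x)|>\varepsilon)\ge c_0k^{-1}2^{-k}\ge\exp(-n^\delta),
$$
because $k\le n^{1/p}+1$ and $1/p<\delta$. ∎

### 6.9 Proof of Theorem 3

Here $\omega_n=n^{-(\beta-\nu)}\asymp\sigma_n^2$. Define
$$
\chi(y)=(1/y-2/F)_+,\qquad D(y)=\int_y^\infty\chi(z)\,dz .
$$
We have $1/f_k=1/g_k+\chi(f_k)$ and $|1/g_k-1/g_{k-1}|\le C\gamma_k|Z_k-f_{k-1}|$. Hence
$$
|\widetilde r_n-r_n^*|\le CU_n+M\sum\pi_kZ_k\chi(f_k).
$$
Since $\chi$ is nonincreasing and $\gamma_kZ_k=f_k-f_{k-1}+\gamma_kf_{k-1}$,
$$
\gamma_kZ_k\chi(f_k)\le D(f_{k-1})-D(f_k)+\gamma_kf_{k-1}\chi(f_k).
$$
This is the step that uses the updated denominator.

If $\gamma_k\le1/3$ and $\chi(f_k)>0$, then $f_{k-1}\le3f_k/2<3F/4$. So $f_{k-1}\chi(f_k)\le C\Theta_{k-1}$ for all but finitely many $k$, and the remaining terms are bounded. We multiply by $p_k$ and sum by parts. Using $D\ge0$ and (6.3), we obtain
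$$
\sum\pi_kZ_k\chi(f_k)\le C\Big(\omega_n+\mathcal E_n+\sum\pi_k\frac{\beta_k}{\gamma_k}D(f_{k-1})\Big).\tag{6.17}
$$
The quantity $D(f_{k-1})$ vanishes unless $f_{k-1}<F/2$. In that case $\Theta_{k-1}\ge c$, and
$$
D(f_{k-1})\le C+\log(1/f_{k-1})\le C+s_{k-1}.
$$

If $\beta=1$, then $\beta_ks_k/\gamma_k$ is bounded, so the last sum in (6.17) is at most $C\mathcal E_n$.

If $\beta<1$, the terms with $k\le n/2$ contribute $o(\omega_n)$, since their weights are at most $\exp(-cn^{1-\beta})$. For the other terms, apply Lemma 4(ii) with $L=\gamma_n/\beta_n=o(s_n)$. Except with probability at most $n\exp(-c\lambda_nL)$, we have $\log(1/f_{k-1})\le L$ for all $n/2<k\le n$. These terms then contribute at most $C\mathcal E_n$. Note that $\lambda_nL\asymp1/\omega_n$.

In both cases, Lemma 5 gives, for large $n$ and all $u\ge1$,
$$
\mathbb P\big(|\widetilde r_n-r(x)-S_n|>C\Delta_n(u)\big)\le7e^{-u}+e^{-c/\omega_n}.\tag{6.18}
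$$

For (i), take $u=c't^2/\omega_n$, with $c'$ so small that $C\Delta_n(u)\le t/2$ in the stated range of $t$. If $u<1$, the assertion holds after increasing the constant. Otherwise, combine (6.18) with (6.14).

For (ii), take $u=2I_n^G$. Then $\Delta_n(u)=o(t_n)$, $I_n^G=o(1/\omega_n)$ and $t_n\omega_n/\sigma_n^2\to0$. The conclusion follows from (6.18), by applying (6.14) and (6.15) at the levels $(1\mp\varepsilon)t_n$ and letting $\varepsilon\downarrow0$. ∎

### 6.10 Proof of Proposition 1

We use only parts (i) and (iii) of Lemma 1, which do not involve the responses. Put
$$
T=\gamma_n/\beta_n,\qquad N=\lceil T/\sqrt{\lambda_n}\rceil,\qquad h=\lceil3\gamma_n^{-1}\log n\rceil .
$$
Then $N(h+1)=o(1/\beta_n)$. Hence $p_k\sim1/T$ uniformly over the last $N(h+1)$ indices.

Divide these indices into $N$ blocks of length $h+1$. In each block, require $Z_j\le v_jn^{-2}$ at the first $h$ indices, and $|X_k-x|<1/v_k$ at the last index $k$. By Lemma 1, this event has probability at least $\exp(-CN\lambda_n(\log n)^{3/2})$.

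On this event, the last index of each block satisfies $f_{k-1}\le C/n$ and $\gamma_kZ_k\ge c/\lambda_n$. So $\gamma_kZ_k/f_k\ge1/2$ for large $n$, and the weight of $Y_k$ in $\widetilde r_n$ is at least $c/T$. Given such a design, $\widetilde r_n$ is Gaussian with variance at least $cN/T^2$. Whatever its conditional mean, it differs from $r(x)$ by more than $\varepsilon$ with probability at least $c\exp(-CT^2/N)$. Consequently,
$$
-\log\mathbb P(|\widetilde r_n-r(x)|>\varepsilon)\le C\Big(N\lambda_n(\log n)^{3/2}+\frac{T^2}N\Big)\le C\big(\lambda_n+T\sqrt{\lambda_n}\big)(\log n)^{3/2}.
$$
This is the stated bound. It is $o(n^{\beta-\nu})$ because $\nu<\alpha<\beta$. ∎

## References

[1] S. Agrawal, S. T. Maguluri and M. Zubeldia, Concentration of general stochastic approximation under heavy-tailed Markovian noise, preprint (2026), arXiv:2605.20999.

[2] G. J. Babu, A. J. Canty and Y. P. Chaubey, Application of Bernstein polynomials for smooth estimation of a distribution and density function, *J. Statist. Plann. Inference* **105** (2002), 377–392.

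[3] V. S. Borkar, Stochastic approximation with two time scales, *Systems Control Lett.* **29** (1997), 291–294.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[5] Z. Chen, S. T. Maguluri and M. Zubeldia, Concentration of contractive stochastic approximation: Additive and multiplicative noise, arXiv:2303.15740.

[6] G. Dalal, B. Szörényi and G. Thoppe, A tale of two-timescale reinforcement learning with the tightest finite-time bound, in: *Proceedings of the AAAI Conference on Artificial Intelligence* **34** (2020).

[7] D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* **3** (1975), 100–118.

[8] J. Galambos and E. Seneta, Regularly varying sequences, *Proc. Amer. Math. Soc.* **41** (1973), 110–116.

[9] Y. Han, X. Li and Z. Zhang, Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation, arXiv:2401.03893.

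[10] V. R. Konda and J. N. Tsitsiklis, Convergence rate of linear two-time-scale stochastic approximation, *Ann. Appl. Probab.* **14** (2004), 796–819.

[11] A. Mokkadem and M. Pelletier, Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms, *Ann. Appl. Probab.* **16** (2006), 1671–1702.

[12] A. Mokkadem, M. Pelletier and Y. Slaoui, Revisiting Révész's stochastic approximation method for the estimation of a regression function, *ALEA Lat. Am. J. Probab. Math. Stat.* **6** (2009), 63–114.

[13] A. Mokkadem, M. Pelletier and B. Thiam, Large and moderate deviations principles for kernel estimators of the multivariate regression, *Math. Methods Statist.* **17** (2008), 146–172.

[14] A. V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I, *Theory Probab. Appl.* **14** (1969), 51–64.

[15] D. Sarkar and V. Aggarwal, Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it, preprint (2026), arXiv:2606.14488.

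[16] R. Singh, V. S. Borkar and E. Moulines, Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise, preprint (2026), arXiv:2609.34791.

[17] Y. Slaoui, Large and moderate deviation principles for averaged stochastic approximation method for the estimation of a regression function, arXiv:1304.7678.

[18] Y. Slaoui and S. Helali, Recursive regression estimation based on the two-time-scale stochastic approximation method and Bernstein polynomials, *Monte Carlo Methods Appl.* **28** (2022), doi:10.1515/mcma-2022-2104.

[19] W. F. Stout, *Almost Sure Convergence*, Academic Press, New York, 1974.

[20] A. Tenbusch, Nonparametric curve estimation with Bernstein estimates, *Metrika* **45** (1997), 1–30.
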